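# A Halving Law for Single-Server Online Private Information Retrieval with Side Information over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who holds $M$ of the $K$ messages on a server requests one message per round, and every request made so far must remain individually private. Kazemi, Karimi, Heidarzadeh and Sprintson determined the scalar-linear rates obtained by optimizing the rounds one after another. Their protocol halves the undownloaded part of the database in every round after the first. We study whether planning ahead can slow this decay.

Fix $M$ and the message alphabet, and assume that queries do not depend on message contents. For every protocol, linear or not, we prove that the undownloaded part after $t$ rounds is at most $M+K2^{-(1-o(1))t}$ messages with probability $1-o(1)$, as $t\to\infty$. After $(1+o(1))\log_2K$ rounds, the user knows the entire database with high probability. For arbitrary alphabets, we prove the same exponent, with probability at least $1/2$, for protocols that code within nested blocks of at most $K/\sqrt t$ messages. The exponent is attained over every finite field when $K/(M+1)$ is a power of two.

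The law depends on the convention that demands avoid the side information. If they are independent of it and $K$ is large, we give an exactly private protocol that, with high probability, replaces the base $1/2$ by $M/(M+1)$.

## I. Introduction

Private information retrieval (PIR) [1] allows a user to obtain a message without disclosing its index. With one server, perfect privacy costs the whole database. Kadhe *et al.* [2] showed that $M$ messages of side information, with indices hidden from the server, lower the cost from $K$ messages to $\lceil K/(M+1)\rceil$.

Kazemi *et al.* [3] introduced *online* PIR (OPIR), in which demands arrive one at a time. When $K/(M+1)$ is a power of two, their Online Partitioning protocol leaves
$$\frac{2M}{M+1}\,K\,2^{-t} \tag{1}$$
messages' worth of information undownloaded after $t$ rounds. The side information therefore lasts for about $\log_2K$ rounds.

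Their converse assumes that all earlier rounds were optimal, which forces the user to spend all its side information on the first demand. It leaves open whether a user who holds some in reserve, or uses nonlinear codes, can last much longer. If all $t$ demands are known in advance, a fraction $M/(M+t)$ of the database can be saved [4], [5], so even exponential decay is not evident.

### A. Main Contributions

We drop the requirement that each round be optimal, and assume throughout that queries do not depend on message contents.

Theorem 1 shows that the base $1/2$ in (1) cannot be improved for any fixed $M$. It covers all protocols over a fixed message alphabet. It also covers scalar-linear protocols over a fixed field with messages of any length. Theorem 2 gives the same base for arbitrary alphabets when coding takes place within small nested blocks. Theorem 3 attains (1) over every finite field, so both converses have the correct exponent.

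Theorem 4 shows that the law is sensitive to the distribution of the demands. In [3] they are uniform outside the side information. Making them uniform over all $K$ indices changes each demand by only $M/K$ in total variation. For large $K$, this change permits the base $M/(M+1)$ with high probability.

The converses bound the typical saving and the worst-case download. We do not determine the exponent of the expected saving. The case of growing alphabets without block structure also remains open.

### B. Related Work

The closest work is [3]. The protocol of Theorem 3 is a variant of theirs that needs no large field, and its download costs are theirs.

Heidarzadeh *et al.* [4] introduced individual privacy for $t$ distinct simultaneous demands and achieved download $tK/(M+t)$ when $M+t$ divides $K$. Heidarzadeh and Sprintson [5] proved this optimal among linear protocols. When $M$ also divides $t$, their construction works over every field. The same authors [6] studied how to keep part of the side information private during a single retrieval, so that it can be reused. We know of no earlier exponential bound on the saving of online protocols that are not optimized round by round.

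We borrow three ideas from coding theory. Bhattacharyya, Gopi and Tal [8] bound two-query locally correctable codes by finding a small determining set of coordinates through doubling, and the proof of Theorem 1 shares this aim. Random orderings and products of single-parity-check codes are both familiar from codes with availability; see Tamo, Barg and Frolov [7].

## II. Problem Formulation and Main Results

Write $[K]=\{1,\dots,K\}$, and let $M\ge1$ and $K\ge2M$. The database $X=(X_1,\dots,X_K)$ is uniform on $\mathbb F^K$, where $\mathbb F=\mathbb F_{q^m}$. Each message has $L=m\log_2q$ bits. The side information index set $S$ is a uniform $M$-subset of $[K]$. Given $S$, the demands $W_1,\dots,W_t$ are independent and uniform on $[K]\setminus S$.

In round $j$, the user sends a discrete query $Q_j$, which is a randomized function of $(S,W_{1:j},Q_{1:j-1})$. The indices and queries are jointly independent of $X$. The protocol of [3] has this property, although the formulation there does not require it. The answer $A_j$ is a string over $\mathbb F_q$ determined by $(Q_{1:j},X)$, and its length is determined by $Q_{1:j}$.

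Let $V_j=(Q_{1:j},X)$ be the server's view. The *privacy condition* is
$$\mathbb P(W_i=k\mid V_j)=1/K\qquad(i\le j\le t,\ k\in[K]).$$
The *recoverability condition* is
$$H(X_{W_j}\mid A_{1:j},Q_{1:j},X_S,S,W_{1:j})=0 .$$

Let $\mathcal C_j\subseteq\mathbb F^K$ be the set of databases that give the answers $A_{1:j}$ to the queries $Q_{1:j}$. The *residual* $\rho_j=L^{-1}\log_2|\mathcal C_j|$ measures the undownloaded part. For a scalar-linear protocol, it is $K$ minus the rank of the answer matrix.

Let $D_t$ be the largest possible total length of $A_{1:t}$, in units of one message. For fixed queries there are at most $2^{LD_t}$ answer sequences, so $\mathbb P(\rho_t\le y)\le2^{L(D_t+y-K)}$. Hence
$$\mathbb P(\rho_t\le y)\ge\tfrac12\quad\Longrightarrow\quad D_t\ge K-y-1. \tag{2}$$

Recoverability supplies a decoder $\phi_j:\mathbb F^M\to\mathbb F$ with
$$x_{W_j}=\phi_j(x_S)\qquad\text{for all }x\in\mathcal C_j. \tag{3}$$
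The decoder may depend on the indices, queries and answers so far. The *type* of round $j$ is the partition of $\mathbb F^M$ into the fibers of $\phi_j$. A protocol *has at most $N$ types* if its decoders can be chosen so that all types belong to one fixed set of size $N$. Two cases are immediate.

- Every protocol has at most $|\mathbb F|^{|\mathbb F|^M}$ types.
- A scalar-linear protocol over $\mathbb F_q$ has at most $q^M$ types, for every $m$. Its decoders have the form $y\mapsto\lambda\cdot y+c$ with $\lambda\in\mathbb F_q^M$, and the type depends only on $\lambda$.

**Theorem 1.** *For all $M,N\ge1$ and $0<\varepsilon\le1/2$ there is $t_0=t_0(M,N,\varepsilon)$ with the following property. Let $K\ge2M$ and $t\ge t_0$, and consider any $t$-round OPIR protocol with at most $N$ types. With probability at least $1-\varepsilon$, there is a set $G\subseteq[K]$ with*
$$|G|\le K2^{-(1-\varepsilon)t}$$
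*such that $x\mapsto x_{S\cup G}$ is injective on $\mathcal C_t$. On this event $\rho_t\le M+K2^{-(1-\varepsilon)t}$. Consequently,*
$$D_t\ge K-M-1-K2^{-(1-\varepsilon)t}.$$
*If also $t>(\log_2K)/(1-\varepsilon)$, the user can reconstruct the whole database with probability at least $1-\varepsilon$.*

The proof gives $t_0=M^{O(1)}e^{O(N/\varepsilon^4)}$, independently of $K$.

A *block protocol with block size $b$* is one in which $Q_{1:j}$ determines a partition $\mathcal P_j$ of $[K]$ into blocks of size at most $b$, subject to two conditions. First, $\mathcal P_{j-1}$ refines $\mathcal P_j$, where $\mathcal P_0$ consists of singletons. Second, each symbol of $A_j$ depends on the messages of only one block of $\mathcal P_j$. This dependence may be nonlinear.

**Theorem 2.** *For every alphabet and all $K\ge2M$, every $t$-round block protocol with block size at most $K/\sqrt t$ satisfies*
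$$\rho_t\le K2^{-t+300M\sqrt t}$$
*with probability at least $1/2$. Consequently, $D_t\ge K-1-K2^{-t+300M\sqrt t}$.*

**Theorem 3.** *Let $K=2^l(M+1)$ with $l\ge1$, and let $1\le t\le l+1$. Over every finite field, there is a scalar-linear block protocol with block size $2^{t-1}(M+1)$ for which both $\rho_t$ and $K-D_t$ equal (1).*

**Theorem 4.** *Change the model so that the demands are independent, uniform on $[K]$, and independent of $S$. Let $t\ge2$ and $K\ge t^4(M+1)^{t+1}$. Over every finite field, there is a scalar-linear block protocol with block size $(M+1)^t$ that satisfies privacy and recoverability exactly and has*
$$\rho_t\ge\frac{K}{2t^3}\Big(\frac M{M+1}\Big)^t$$
*with probability at least $1-1/t$. With the remaining probability it downloads the whole database.*

Thus, for every $M\ge2$, the residual bounds of Theorems 1 and 2 fail in the modified model.

## III. Converse Proof

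Both converses track the largest factor by which most of the database can be compressed, given the answers. We show that this factor nearly doubles in an average round. The last rounds then eliminate the remaining messages. For a function $f$ on $[K]$, write $f(R)=\sum_{k\in R}f(k)$.

### A. Common Lemmas

**Lemma 1.** *(i) If $f:[K]\to[0,\infty)$ is determined by $(V_{j-1},S,W_{1:j-1})$, then*
$$\mathbb E[f(W_j)\mid V_{j-1},S,W_{1:j-1}]\le2f([K])/K.$$
*(ii) For $0\le j<t$ and every $k$, we have $\mathbb P(k\in S\mid V_j)=M/K$.*

*Proof:* Under the conditioning in (i), $W_j$ is uniform on $K-M\ge K/2$ indices. For (ii), average the privacy condition of round $j+1$ over $Q_{j+1}$ to obtain
$$\frac1K=\mathbb P(W_{j+1}=k\mid V_j)=\frac{1-\mathbb P(k\in S\mid V_j)}{K-M}.\qquad\blacksquare$$

Let $h_0\ge h_1\ge\dots\ge h_s\ge0$ be functions on the subsets of $[K]$, where $h_0(R)=|R|$ and $h_j$ is determined by $V_j$. Define
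$$F_j(\theta)=\frac1K\min_{R\subseteq[K]}\big\{\theta h_j(R)+K-|R|\big\}.$$
Given $0<\eta<1$ and $\theta^*>0$, put
$$\theta_j=\max\{\theta\in[0,\theta^*]:F_j(\theta)\le\eta\},$$
$$Z_j=\max\{0,\ F_j(\theta_{j-1})-\eta/2\},\qquad \Lambda=\frac3\eta\sum_{j=1}^sZ_j .$$
Every minimizer $R$ for $F_j(\theta_j)$ satisfies
$$K-|R|\le\eta K,\qquad h_j(R)\le\eta K/\theta_j. \tag{4}$$

**Lemma 2.** *Either $\theta_s=\theta^*$ or $\theta_s\ge\eta2^{s-\Lambda}$.*

*Proof:* Each $F_j$ is continuous, concave and nondecreasing, with $F_j(0)=0$. Also $F_j\le F_{j-1}$ and $F_0(\theta)=\min\{\theta,1\}$. If $\theta_s<\theta^*$, it follows that $\eta=\theta_0\le\dots\le\theta_s$ and $F_j(\theta_j)=\eta$ for all $j$. By concavity,
$$\eta\,\theta_{j-1}/\theta_j\le F_j(\theta_{j-1})\le\eta/2+Z_j.$$
Since $1+2z\le2^{3z}$ for $z\ge0$, we get $\theta_j/\theta_{j-1}\ge2^{1-3Z_j/\eta}$. Multiply over $j$. ∎

**Lemma 3.** *Suppose that $t-s\ge2\log_2t$ and $2M\eta\le1/16$. Let $U_s\supseteq\dots\supseteq U_t$ be subsets of $[K]$, with $U_j$ determined by $V_j$ and $|U_s|\le\eta K$. Suppose that, for $s<j\le t$, the condition $S\cap U_{j-1}=\emptyset$ implies $W_j\notin U_j$. Then $|U_t|\le K2^{-t}$ with probability at least $1-2\sqrt{2M\eta}$.*

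*Proof:* See the Appendix. ∎

### B. Proof of Theorem 1

Call $k$ and $k'$ *twins at time $j$* if the coordinates $x_k$ and $x_{k'}$ determine each other on $\mathcal C_j$. This is an equivalence relation. Its classes start as singletons and can only merge as $\mathcal C_j$ shrinks. By (3), if rounds $i<j$ have the same type, then $W_i$ and $W_j$ are twins at time $j$.

Let $h_j(R)$ be the number of twin classes at time $j$ that meet $R$. Then
$$KF_j(\theta)=\sum_C\min\{|C|,\theta\},$$
where $C$ ranges over these classes. The union of the classes of size at least $\theta$ is a minimizer.

Call round $j$ *$n$-new* if no round $i$ with $\max\{1,j-n\}\le i<j$ has the same type. Let $\beta_j(n)$ be the probability of this event.

**Lemma 4.** *For every $n\ge1$,*
$$\mathbb EZ_j\le\beta_j(n)+2n\eta^2+2n\theta^*/K.$$

*Proof:* Put $\theta=\theta_{j-1}$. Call the classes at time $j-1$ *old*, and let $C(k)$ be the old class of $k$. An old class is *large* if its size is at least $\theta$, and *small* otherwise. Define
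$$f(k)=\min\{1,\theta/|C(k)|\}.$$
Then $f([K])=KF_{j-1}(\theta)\le\eta K$. Each large class has weight $\theta$, and $f=1$ on the small classes.

Let $B$ consist of the indices $k$ whose class at time $j$ contains no large old class different from $C(k)$. For a class $C^+$ at time $j$, there are three cases.

- If $C^+$ contains at least two large old classes, then $\theta\le f(C^+)/2$.
- If it contains exactly one, that class lies in $B$, so $\theta\le f(C^+\cap B)$.
- If it contains none, then $|C^+|=f(C^+\cap B)$.

Summing over $C^+$ gives $KF_j(\theta)\le\eta K/2+f(B)$. Both $f$ and $B$ are determined by $V_j$. The privacy of $W_j$ therefore gives
$$\mathbb EZ_j\le\mathbb E\big[f(W_j)\mathbf 1\{W_j\in B\}\big]. \tag{5}$$

If $W_j\in B$, then at least one of the following holds:

(a) Round $j$ is $n$-new.

(b) One of the preceding $n$ demands lies in a small old class.

(c) One of the preceding $n$ demands lies in $C(W_j)$.

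Indeed, if all three fail, some recent demand $W_i$ is a twin of $W_j$ at time $j$, and $C(W_i)$ is large and different from $C(W_j)$.

Since $f\le1$, event (a) contributes at most $\beta_j(n)$ to (5).

For (b), fix $i<j$. At most $\eta K$ indices lie in small old classes. By the privacy of the *past* demand $W_i$ given $V_{j-1}$, it is among them with probability at most $\eta$. By Lemma 1(i), this value of $i$ contributes at most $2\eta^2$.

For (c), apply Lemma 1(i) to $f\mathbf 1_{C(W_i)}$, whose total weight is at most $\theta^*$. Each $i$ contributes at most $2\theta^*/K$. Summing over at most $n$ values of $i$ proves the lemma. ∎

For Lemma 4 to yield doubling, we need $n\eta$ to be small and $\beta_j(n)$ to be much smaller than $\eta$ on average. A frequency of order $N/n$ for the $n$-new rounds would not suffice. The next lemma finds a window length at which the frequency is much smaller than $1/n$.

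**Lemma 5.** *Let $\delta>0$, $n^*=\lceil Me^{2N/\delta^2}\rceil$ and $s\ge n^*$. There is an integer $n\in[M,n^*]$ such that*
$$\sum_{j=1}^s\beta_j(n)\le\delta^2s/n.$$

*Proof:* Fix an execution and a type, and let $j_1<j_2<\cdots$ be the rounds up to $s$ of that type. Count the pairs $(j_a,n)$ such that $n\le n^*$ and round $j_a$ is $n$-new. Round $j_1$ contributes $n^*$ pairs. Each later round $j_a$ contributes fewer than $j_a-j_{a-1}$. The total is at most $n^*+s\le2s$. Summing over types and taking expectations,
$$\sum_{n=1}^{n^*}\sum_{j=1}^s\beta_j(n)\le2Ns.$$
If the claim failed, the left side would exceed $\delta^2s\sum_{n=M}^{n^*}1/n\ge2Ns$. ∎

*Proof of Theorem 1:* Set
$$\delta=\varepsilon^2/180,\qquad r=\lceil\varepsilon t/4\rceil,\qquad s=t-r.$$
Take $t_0$ large enough that $s\ge n^*$, $r\ge2\log_2t$ and $\varepsilon t\ge4$. Choose $n$ by Lemma 5, and put $\eta=\delta/n$ and $\theta^*=\eta^2K$. Lemma 4 gives
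$$\mathbb E\Lambda\le\frac3\eta\,(\delta\eta s+4\delta\eta s)=15\delta s.$$
By Markov's inequality, $\Lambda\le\varepsilon t/4$ except with probability at most $\varepsilon/3$.

Let $R$ be the union of the classes at time $s$ of size at least $\theta_s$. For $j\ge s$, let $U_j$ be the set of $k$ for which $x_k$ is not a function of $x_R$ on $\mathcal C_j$. By (3) and (4), these sets satisfy the hypotheses of Lemma 3. Since $2M\eta\le\varepsilon^2/90$, we have $|U_t|\le K2^{-t}$ except with probability at most $\varepsilon/3$.

Suppose first that $\theta_s<\theta^*$. By Lemma 2 and (4), $R$ consists of at most $K2^{\Lambda-s}$ classes. Let $G$ consist of $U_t$ and one representative of each of these classes.

Suppose instead that $\theta_s=\theta^*$, and let $G=U_t$. Now $R$ consists of at most $1/\eta$ classes, each of size at least $\eta^2K$. Given $(V_s,S)$, the last $r$ demands are independent and uniform outside $S$. The conditional probability that some class of $R$ contains neither an element of $S$ nor one of these demands is therefore at most $\eta^{-1}e^{-r\eta^2}$. Since $\eta\ge\delta/n^*$, this is at most $\varepsilon/3$ if $t_0$ is large enough. When every class contains such an index, $x_S$ determines $x_R$ on $\mathcal C_t$.

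Exclude the three exceptional events. In both cases $x_{S\cup G}$ determines $x_R$ and $x_{U_t}$ on $\mathcal C_t$, and hence determines $x$. Moreover,
$$|G|\le K2^{-t}\big(1+2^{\varepsilon t/2+1}\big)\le K2^{-(1-\varepsilon)t}.$$
Injectivity gives $\rho_t\le M+|G|$, and (2) gives the bound on $D_t$. If $t>(\log_2K)/(1-\varepsilon)$, then $G$ is empty, so the answers and $X_S$ determine $X$. ∎

### C. Proof of Theorem 2

Now let $h_j(R)=H(X_R\mid A_{1:j})/L$, computed with the queries fixed at their realized values. Write $h_j(R\mid R')=h_j(R\cup R')-h_j(R')$. The function $h_j$ is nondecreasing and submodular. It is additive across the blocks of $\mathcal P_j$, because different blocks, together with their answer symbols, are independent.

We use Edmonds' min–max theorem [9]. If $g$ is nondecreasing and submodular with $g(\emptyset)=0$, then
$$\min_R\{g(R)+K-|R|\}=\max\{f([K]):\ 0\le f\le1,\ f(R)\le g(R)\text{ for all }R\}. \tag{6}$$

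Let $\gamma_j$ be the probability that $S$ meets fewer blocks of $\mathcal P_j$ than of $\mathcal P_{j-1}$. The number of blocks meeting $S$ starts at $M$ and never increases, so $\sum_j\gamma_j\le M$.

**Lemma 6.** *A block protocol with block size $b$ satisfies*
$$\mathbb EZ_j\le\gamma_j+2M\eta^2+2M\eta b/K.$$

*Proof:* Put $\theta=\theta_{j-1}$, and call the blocks of $\mathcal P_{j-1}$ *old*. Choose a minimizer $R$ and a maximizer $f$ in (6) for $g=\theta h_{j-1}$, both as functions of $Q_{1:j-1}$. Then $f([K])\le\eta K$. Equality in (6) forces $f=1$ outside $R$ and $f(R)=\theta h_{j-1}(R)$. By additivity and the constraints on $f$, every old block $C$ satisfies $f(R\cap C)=\theta h_{j-1}(R\cap C)$.

A *witness* for $k$ is an old block $C'\not\ni k$ with $h_j(k\mid R\cap C')=0$. Let $B$ be the set of indices without a witness, and fix one witness for every other index.

Order the old blocks uniformly at random. Let $Y$ consist of the indices in $R\setminus B$ whose witness precedes their own block. Each index of $R\setminus B$ lies in $Y$ with probability $1/2$. Given the answers, $X_{Y\cap C}$ is determined by the messages of $R$ in the blocks preceding $C$. The chain rule gives
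$$\theta h_j(R)\le\theta\sum_Ch_j(R\cap C\mid Y\cap C)\le\theta\sum_Ch_{j-1}(R\cap C\mid Y\cap C)\le f(R)-f(Y).$$
Averaging over the order yields $\theta h_j(R)\le f(R)-f(R\setminus B)/2$.

The set $R'=R\cup([K]\setminus B)$ has $h_j(R')=h_j(R)$ and $K-|R'|=f(B\setminus R)$. Using $R'$ in the definition of $F_j$ gives $KF_j(\theta)\le\eta K/2+f(B)$. Hence (5) holds for the present $f$ and $B$.

If $W_j\in B$, then at least one of the following holds:

(a) The number of blocks meeting $S$ drops in round $j$.

(b) $S\not\subseteq R$.

(c) The old block of $W_j$ meets $S$.

To see this, suppose all three fail, and let $C^+$ be the block of $\mathcal P_j$ containing $W_j$. Recoverability and additivity give $h_j(W_j\mid S\cap C^+)=0$. Since (a) fails, the possibly empty set $S\cap C^+$ lies in a single old block that meets $S$. Since (b) and (c) fail, this block is a witness for $W_j$.

Event (a) contributes at most $\gamma_j$ to (5). By Lemma 1(ii) and (4), event (b) has probability at most $M\eta$. By Lemma 1(i), it contributes at most $2M\eta^2$. Finally, given $V_{j-1}$, each old block meets $S$ with probability at most $Mb/K$. By Lemma 1(i), event (c) contributes at most $2M\eta b/K$. ∎

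*Proof of Theorem 2:* Since $\rho_t\le K$, we may assume $\sqrt t>300M$. Put
$$\eta=t^{-1/2},\qquad r=\lceil2\log_2t\rceil,\qquad s=t-r,\qquad\theta^*=\eta2^s.$$
Lemma 6 gives $\mathbb E\Lambda\le15M\sqrt t$. Let $R$ be a minimizer for $F_s(\theta_s)$. By Lemma 2 and (4), $h_s(R)\le K2^{\Lambda-s}$.

The sets $U_j=\{k:h_j(k\mid R)>0\}$ satisfy the hypotheses of Lemma 3, and
$$\mathbb E[\rho_t\mid Q_{1:t}]=h_t([K])\le h_s(R)+|U_t|.$$
By Markov's inequality and Lemma 3, each of the events
$$\Lambda>90M\sqrt t,\qquad|U_t|>K2^{-t},\qquad\rho_t>6h_t([K])$$
has probability at most $1/6$. Outside them,
$$\rho_t\le12K2^{-t+r+90M\sqrt t}\le K2^{-t+300M\sqrt t}.$$
The bound on $D_t$ follows from (2). ∎

## IV. Achievability Schemes

Both protocols build a product of single-parity-check codes, adding one direction per round.

Let $T\subseteq[K]$, and let $a_1,\dots,a_t\ge2$ be integers whose product divides $|T|$. Call permutations $\sigma_1,\dots,\sigma_j$ of $T$ *admissible* if they are the standard generators of a free action of $\mathbb Z_{a_1}\times\dots\times\mathbb Z_{a_j}$. Call the orbits of this action *$j$-grids*. The $0$-grids are singletons. We use three facts.

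**(F1)** The permutations commuting with $\sigma_1,\dots,\sigma_j$ act transitively on ordered tuples, of any given length, of points from distinct $j$-grids. This holds because the grids can be permuted and translated independently.

**(F2)** Any $a_j$ points from distinct $(j-1)$-grids form a cycle of some admissible extension $\sigma_j$. Indeed, stacking the old grids in groups of $a_j$ gives one extension, which can then be conjugated using (F1).

**(F3)** Suppose that in each round $j$ the server sends a minimal set of sums over cycles of $\sigma_j$ which, together with the earlier answers, determines all such sums. The undownloaded part of $X_T$ then has dimension $|T|\prod_{i\le j}(1-1/a_i)$. On each grid, the kernel is the tensor product of the zero-sum codes of lengths $a_1,\dots,a_j$.

### A. Proof of Theorem 3

Take $T=[K]$, $a_1=M+1$, and $a_j=2$ for $j\ge2$. Round $j$ has three steps.

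***Step 1:*** If $j=1$, the user draws $\sigma_1$ uniformly among the admissible permutations having $S\cup\{W_1\}$ as a cycle. If $j\ge2$ and $W_j$ lies outside the $(j-1)$-grid of $W_1$, it draws $\sigma_j$ uniformly among the admissible extensions with $\sigma_j(W_1)=W_j$. Otherwise it draws $\sigma_j$ uniformly among all admissible extensions.

***Step 2:*** The user sends $\sigma_j$, and the server answers as in (F3).

***Step 3:*** The user decodes the $j$-grid of $W_1$.

**Lemma 7.** *This protocol satisfies recoverability and privacy, and $\rho_t=K-D_t$ equals (1).*

*Proof:* In round 1, one sum and $X_S$ give $X_{W_1}$. For $j\ge2$, the $j$-grid of $W_1$ consists of its $(j-1)$-grid and the image of that grid under $\sigma_j$. The user knows the former by induction and obtains the latter from the pair sums. By Step 1, this grid contains $W_j$.

The joint law of $(S,W_{1:j},\sigma_{1:j})$ is invariant under relabeling $[K]$. By (F1), the relabelings that fix a given $\sigma_{1:j}$ act transitively on $[K]$. Thus each $W_i$ is uniform given the queries. The residual and the download follow from (F3). ∎

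The grids serve as the blocks, which completes the proof of Theorem 3.

**Example 1.** Take twelve one-bit messages, $S=\{1,2\}$, and demands $3,5,7$. One possible execution is as follows.

| Round | Query | New answers | Residual |
|---|---|---|---|
| 1 | (1 2 3)(4 5 6)(7 8 9)(10 11 12) | the four cycle sums | 8 |
| 2 | (3 5)(1 6)(2 4)(7 10)(8 11)(9 12) | $X_3+X_5,\ X_1+X_6,\ X_7+X_{10},\ X_8+X_{11}$ | 4 |
| 3 | (3 7)(1 8)(2 9)(5 10)(6 11)(4 12) | $X_3+X_7,\ X_1+X_8$ | 2 |

After these rounds, the twin classes have sizes $1$, $2$ and $4$, respectively.

### B. Proof of Theorem 4

When demands are independent of $S$, Lemma 1(ii) no longer applies. The user may then disclose a small set $T\supseteq S$ and download everything outside it. Demands seldom fall in $T$, so the side information is seldom needed twice.

Let $|T|$ be the largest multiple of $(M+1)^t$ not exceeding $K/t^3$. Put $p=|T|/K$ and $a_j=M+1$ for all $j$. Then
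$$|T|\ge t(M+1)^{t+1},\qquad \frac1{2t^3}\le p\le\frac1{t^3}.$$
Let $\tau_j$ be the probability that a fixed point of $T$ and the points of a uniform $M$-subset of $T$ occupy $M+1$ distinct $(j-1)$-grids. It depends neither on the point nor on the grids. A union bound gives
$$1-\tau_j\le\binom{M+1}2\frac{(M+1)^{j-1}}{|T|}. \tag{7}$$

In round 1, the user sends a uniformly random set $T\supseteq S$ of the chosen size and downloads $X_{[K]\setminus T}$. This set is independent of the demands. Call round $j$ *active* if $W_j\in T$. Until the protocol stops, round $j$ proceeds as follows.

***Step 1:*** The user decides whether to continue.

- (a) If none of the rounds $1,\dots,j$ is active, it continues with probability $\tau_j(1-jp)/(1-p)$.
- (b) If an earlier round is active and round $j$ is not, it continues with probability $\tau_j(1-(j-1)p)/(1-p)$.
- (c) If round $j$ is the first active round, it continues exactly when $S\cup\{W_j\}$ meets $M+1$ distinct $(j-1)$-grids.
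- (d) If round $j$ is the second active round, it stops.

***Step 2:*** A user who stops downloads the rest of the database and sends empty queries thereafter. A user who continues sends a uniformly random admissible extension $\sigma_j$. In case (c), the extension is conditioned to have $S\cup\{W_j\}$ as a cycle.

***Step 3:*** The server answers $\sigma_j$ as in (F3). In case (c), the user obtains $X_{W_j}$ from its cycle sum.

**Lemma 8.** *This protocol satisfies recoverability and privacy, and it stops with probability at most $1/t$.*

*Proof:* Every demand is either downloaded directly or decoded in Step 3. For privacy, we prove the following statements by induction on $j$, conditionally on $T$, on $\sigma_{1:j}$, and on the protocol not having stopped.

1. The set of active rounds is empty with probability $1-jp$, and equals $\{i\}$ with probability $p$ for each $i\le j$.
2. Given this set, the demands so far are independent. Each is uniform on $T$ if active and on $[K]\setminus T$ otherwise.
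3. If this set is empty, $S$ is a uniform $M$-subset of $T$, independent of the demands.

These statements hold for $j=0$. Assume them for $j-1$, and condition also on $W_{1:j}$.

In case (c), statement 3 shows that the user continues with probability $\tau_j$. Given that it continues, $\sigma_j$ is uniform among all admissible extensions. Indeed, each extension arises from exactly one $S$, namely the rest of its cycle through $W_j$. By (F1), all feasible sets $S$ have equally many extensions.

In cases (a) and (b), $\sigma_j$ is uniform by construction, and $S$ is not used. Thus the value of $\sigma_j$ reveals nothing further about the demands, and the probability of continuing depends on them only through the set of active rounds. This proves statements 2 and 3.

Put $c_j=\tau_j(1-(j-1)p)$. The probabilities of continuing with active set $\emptyset$, with $\{i\}$ for a given $i<j$, and with $\{j\}$ are, respectively,
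$$c_j(1-jp),\qquad c_jp,\qquad c_jp.$$
Their total over all these sets is $c_j$, which proves statement 1.

Statements 1 and 2 make every demand uniform on $[K]$, given any history without a stop. Now fix such a history through round $j-1$. Each demand is uniform given this history, and remains uniform given each continuing query in round $j$. By the law of total probability, it is also uniform given the only other outcome, a stop. The later empty queries reveal nothing. Privacy follows.

Finally, (7) bounds the probability of stopping by
$$\sum_{j=1}^t(1-c_j)\le\frac{(M+1)^{t+1}}{2|T|}+\frac{t^2p}2\le\frac1t.\qquad\blacksquare$$

If the protocol does not stop, (F3) gives $\rho_t=|T|\,(M/(M+1))^t$. The blocks are the grids in $T$ and the singletons outside it. This proves Theorem 4.

## Appendix: Proof of Lemma 3

The privacy of $W_j$ gives $|U_j|/K=\mathbb P(W_j\in U_j\mid V_j)$. If $W_j\in U_j$, then $W_j\in U_{j-1}$ and $S$ meets $U_{j-1}$. The two parts of Lemma 1 therefore give
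$$\mathbb E\Big[\frac{|U_j|}K\,\Big|\,V_{j-1}\Big]\le\frac{2|U_{j-1}|}K\cdot\frac{M|U_{j-1}|}K .$$
With $v_j=2M|U_j|/K$, this reads $\mathbb E[v_j\mid V_{j-1}]\le v_{j-1}^2$.

Put $\alpha=2M\eta\le1/16$ and $\alpha_i=\alpha^{(3/2)^i}$, so that $v_s\le\alpha_0$. Markov's inequality and the bound $(3/2)^i\ge1+i/2$ give
$$\mathbb P(v_{s+i}\le\alpha_i,\ v_{s+i+1}>\alpha_{i+1})\le\frac{\alpha_i^2}{\alpha_{i+1}}=\sqrt{\alpha_i}\le2^{-i}\sqrt\alpha .$$
Summing over $i$, we have $v_t\le\alpha_{t-s}$ with probability at least $1-2\sqrt\alpha$. Since $(3/2)^{t-s}\ge t$, this implies $|U_t|\le K16^{-t}\le K2^{-t}$. ∎
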